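# IYM and SYM: Multiround Joins Beyond the Log-GTA Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Afrati, Joglekar, Ré, Salihoglu and Ullman showed that a join of $n$ relations, given a decomposition of width $w$ and intersection width $iw$, can be computed in $O(n)$ rounds with $O(n(\mathrm{IN}^w+\mathrm{OUT})^2/M)$ communication, where $M$ is the memory of a machine. They reach $O(\log n)$ rounds by raising the exponent $w$ to $\max(w,3iw)$. We improve this tradeoff at both ends.

Assume that $w$ is constant, $M=\mathrm{IN}^{1/\epsilon}$ for a constant $\epsilon>1$, $n\le \mathrm{IN}$, $\mathrm{OUT}\le \mathrm{IN}^{O(1)}$, and that messages may carry $O(\log \mathrm{IN})$-bit integers as well as tuples. For every constant $\delta\in(0,1]$, the join can be computed:

1. in $O(\log n)$ rounds with $O(n(\mathrm{IN}^{w+iw+\delta}+\mathrm{OUT}))$ communication, deterministically;
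2. in $\log^{O(1)}n$ rounds with $O(n^2\,\mathrm{IN}^{\max(w,2iw)+\delta}+n\,\mathrm{OUT})$ communication, with high probability;
3. in $O(n^{1-\delta/(5iw)})$ rounds with $O(n(\mathrm{IN}^{w+\delta}+\mathrm{OUT}))$ communication, with high probability.

The last two bounds come from one algorithm, which gives a continuous tradeoff between rounds and communication. No round bound depends on the size of the data, and all bounds hold under arbitrary skew.

## 1 Introduction

A distributed join algorithm pays for the data it communicates and for the rounds it runs. For long queries these costs pull in opposite directions. Yannakakis's algorithm [19] communicates little, but each of its semijoins waits for the previous one.

Afrati et al. [1] quantified this tension using generalized hypertree decompositions (GHDs). Their algorithm GYM runs Yannakakis's algorithm on a GHD of width $w$ in $O(n)$ rounds. Their transformation Log-GTA rebalances the GHD, so that $O(\log n)$ rounds suffice, but the width grows to $\max(w,3iw)$.

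The square in their communication bounds comes from their binary join. It is known to disappear when better join primitives are used [12]. We therefore compare against the stronger bounds obtained in this way, which appear in rows 3 and 4 of Table 1. For the chain query $C_n=R_1(A_0,A_1)\bowtie\dots\bowtie R_n(A_{n-1},A_n)$, these bounds still offer a choice between $n$ rounds at a cost linear in $\mathrm{IN}$ and $\log n$ rounds at a cubic cost.

We keep the GHD as it is and speed up the semijoins directly. Throughout, we make the assumptions listed in the abstract (see Section 3.3), and $\delta>0$ is an arbitrary constant.

| Algorithm | Rounds | Communication | On $C_n$ ($w=iw=1$) |
|---|---|---|---|
| GYM [1] | $O(n)$ | $n\,\mathrm{IN}^{2w}/M$ | $n\,\mathrm{IN}^2/M$ |
| GYM, Log-GTA [1] | $O(\log n)$ | $n\,\mathrm{IN}^{2\max(w,3iw)}/M$ | $n\,\mathrm{IN}^6/M$ |
| GYM, primitives of [12] | $O(n)$ | $n\,\mathrm{IN}^{w}$ | $n\,\mathrm{IN}$ |
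| GYM, Log-GTA, primitives of [12] | $O(\log n)$ | $n\,\mathrm{IN}^{\max(w,3iw)}$ | $n\,\mathrm{IN}^3$ |
| **IYM** | $O(\log n)$ | $n\,\mathrm{IN}^{w+iw+\delta}$ | $n\,\mathrm{IN}^{2+\delta}$ |
| **SYM** | $\log^{O(1)}n$ | $n^2\,\mathrm{IN}^{\max(w,2iw)+\delta}$ | $n^2\,\mathrm{IN}^{2+\delta}$ |
| **SYM** | $\log^{O(1)}n$ | $n^2\,\mathrm{IN}^{2w+\delta}/M$ | $n^2\,\mathrm{IN}^{2+\delta}/M$ |
| **SYM** ($\delta\le1$) | $O(n^{1-\delta/(5iw)})$ | $n\,\mathrm{IN}^{w+\delta}$ | $n\,\mathrm{IN}^{1+\delta}$ |

**Table 1** Earlier and new bounds. Constant factors and terms involving OUT are omitted.

### 1.1 IYM: Logarithmically Many Rounds

Our first algorithm is *IYM*, for **I**ndexed **Y**annakakis in **M**apReduce.

▶ **Main Result 1.** Given a GHD of $Q$ with width $w$ and intersection width $iw$, IYM computes $Q$ deterministically in $O(\log n)$ rounds with $O(n(\mathrm{IN}^{w+iw+\delta}+\mathrm{OUT}))$ communication.

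For small $\delta$, this is polynomially below the $O(\log n)$-round bound of [1] for all $w$ and $iw$. It is also below row 4 whenever $w<2iw$. In particular, when $iw=w$, as for acyclic queries, the exponent drops from $3w$ to $2w+\delta$.

The cubic cost of Log-GTA comes from combining two pieces of a chain by considering all triples of a left, a middle and a right tuple. IYM instead stores a tree of witnesses for each left tuple of each piece. These trees let it push a set of tuples through a piece of any length in $O(1)$ rounds.

### 1.2 SYM: A Continuous Tradeoff

Our second algorithm is *SYM*, for **S**ampled **Y**annakakis in **M**apReduce.

▶ **Main Result 2.** Given the same GHD and a constant $\alpha\in[0,1]$, SYM computes $Q$ with high probability in $n^{1-\alpha}\log^{O(1)}n$ rounds with communication

$$O\Big(n^{1+\alpha}\,\mathrm{IN}^{w+\delta}\cdot\min\{\mathrm{IN}^{iw},\ \mathrm{IN}^w/M\}^{\alpha}+n\,\mathrm{OUT}\Big).$$

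It can also compute $Q$ with high probability in $\log^{O(1)}n$ rounds with $O(n^2\,\mathrm{IN}^{\max(w,2iw)+\delta}+n\,\mathrm{OUT})$ communication. The exponents of $\log n$ depend on $w$ and $\delta$.

At $\alpha=1$, polylogarithmically many rounds cost at most a factor $n\,\mathrm{IN}^\delta$ more than the $O(n)$-round bound of [1]. For small $\alpha$, the number of rounds is polynomially smaller than $n$, while the communication is within a factor $\mathrm{IN}^\delta$ of row 3.

▶ **Example 1.** The triangle chain $TC_n$ of [1] has $w=2$ and $iw=1$. With Log-GTA, the exponent of IN is at least 3. SYM brings it to $2+\delta$ in polylogarithmically many rounds.

## 2 Related Work

**Distributed Joins.** The closest work is [1]. The ACQ algorithm [9] also takes logarithmically many steps, and its analysis in [1] has exponent $3w$ in place of $\max(w,3iw)$. Beame, Koutris and Suciu [3] prove a logarithmic round lower bound for chain queries in a restricted, tuple-based model. Later work on optimal load [6, 11, 12] and on constant-time PRAM evaluation [14] treats the query as fixed, so it does not address the dependence of the rounds on $n$.

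**Parallel Reachability.** Semijoin reduction of a chain is reachability in a layered graph. For digraphs with $N$ vertices, nearly linear work is possible with depth $N^{1/2+o(1)}$ [5, 13], and with smaller polynomial depth on dense graphs [2]. Kogan and Parter [15] obtain polylogarithmic depth with $\tilde O(T^{\omega/2})$ work, where $T$ is the size of the transitive closure and $\omega$ is the matrix multiplication exponent. These depths grow with the data, whereas our round bounds depend only on the number of layers.

Fast matrix multiplication is also the natural way to replace $3iw$ by $\omega\cdot iw$, and a recent preprint gives $\omega\le 9/4$ [16]. When $w>iw$, that exponent can be smaller than the one in Main Result 1. It exceeds the $2iw$ of Main Result 2 unless $\omega=2$. We use no matrix multiplication.

**Techniques We Borrow.** We use heavy paths [17] and alphabetic codes [7]. Searching from sampled vertices goes back to Ullman and Yannakakis [18]. Using such searches to reduce the numbers of ancestors and descendants is the idea behind [5, 13], and peeling vertices by thresholds on these numbers appears in [15]. Least-ranked ancestors are due to Cohen [4]. Covering a graph by small subgraphs that are solved separately appears in [2, 10, 15]. Recovering an isolated element from bit tests is standard in sparse recovery.

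## 3 Preliminaries

### 3.1 Generalized Hypertree Decompositions

Let $Q=R_1\bowtie\dots\bowtie R_n$ be a full natural join, with $n\ge2$ and self-joins allowed. A **GHD** of $Q$ is a rooted tree in which each node $t$ has a set $\chi(t)$ of attributes and a set $\lambda(t)$ of relations, such that:

- the attributes of each relation lie in some $\chi(t)$;
- the nodes containing any given attribute form a connected subtree;
- the relations in $\lambda(t)$ cover $\chi(t)$.

Let $\sigma(t)=\chi(t)\cap\chi(\mathrm{parent}(t))$, with $\sigma(\mathrm{root})=\emptyset$. The **width** $w$ is $\max_t|\lambda(t)|$. The **intersection width** $iw$ is the least positive integer such that each $\sigma(t)$ is covered by at most $iw$ relations. Thus $iw\le w$.

By [1, Lemma 7], we may assume that the GHD has at most $4n$ nodes, without increasing $w$ or $iw$. For each relation, we then attach a leaf that holds just this relation and its attributes to a node containing those attributes. The result has at most $5n$ nodes.

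### 3.2 MapReduce and Cost Model

In each round, records are read from a shared file system and sent to machines. Each machine receives at most $M$ records, computes locally, and writes records back. The communication cost is the total number of records sent and written. Records not used in a round cost nothing in that round, and the number of machines is not restricted. Planning that depends only on the query and its GHD is not charged.

In [1], a record is a tuple over attributes of $Q$. We let a record also carry $O(1)$ integers of $O(\log\mathrm{IN})$ bits. Counting such integers as one unit is standard for distributed joins [12].

### 3.3 Assumptions

1. The width $w$ is constant, and $M=\mathrm{IN}^{1/\epsilon}$ for a constant $\epsilon>1$.
2. We have $n\le\mathrm{IN}$. This is automatic if the relations are nonempty and IN counts every occurrence of a relation.
3. We have $\mathrm{OUT}\le\mathrm{IN}^{O(1)}$.

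Assumption 3 is used only in Lemma 3. Without it, one can use the one-round join of [1, Lemma 8] there, which adds $O(n\,\mathrm{OUT}^2/M)$ to our bounds.

*With high probability* (w.h.p.) means with probability $1-\mathrm{IN}^{-c}$ for any prescribed constant $c$. The notation $\tilde O$ hides factors $\log^{O(1)}\mathrm{IN}$.

We write $q=\lceil\mathrm{IN}^\eta\rceil$, where $\eta>0$ is a small constant chosen later. We let $h$ be a constant such that $q^h$ exceeds the size and the number of layers of every graph we handle. All these graphs have size $\mathrm{IN}^{O(1)}$.

### 3.4 Basic Operations

▶ **Lemma 2.** *When the input and output have $\mathrm{IN}^{O(1)}$ records, each of the following takes $O(1)$ rounds deterministically, with communication linear in the input plus the output: sorting, prefix sums, aggregation and numbering by key, lookup by key, duplicate elimination, semijoin, and binary join.*

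**Proof.** Goodrich [8] sorts $x$ records in $O(\log_M x)$ rounds with $O(x)$ communication per round. The operations up to semijoin reduce to sorting and prefix sums; see [12, Section 2]. To join $R$ and $S$, number the tuples of $S$ within each key. By prefix sums, make one numbered copy of each tuple of $R$ for each of its matches. Each copy then looks up its partner. ◀

Many instances of these operations can run at once, with the instance name as part of the key.

## 4 From Joins to Reachability

### 4.1 Materialization and the Join Phase

For each node $t$, join at most $iw$ relations that cover $\sigma(t)$, and let $K_t$ be the projection of the result on $\sigma(t)$. If $\sigma(t)=\emptyset$, then $K_t$ consists of the empty tuple. Let

$$Y_t=\pi_{\chi(t)}\big(\bowtie_{R\in\lambda(t)}R\big)\ltimes K_t .$$

Then $|K_t|\le\mathrm{IN}^{iw}$ and $|Y_t|\le\mathrm{IN}^w$. All these tables are computed in $O(1)$ rounds with $O(n\,\mathrm{IN}^w)$ communication. The join of the $Y_t$ equals $Q$: each output tuple projects into each $Y_t$, and the added leaves enforce every relation.

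Yannakakis's algorithm [19] has two semijoin passes. The upward pass computes $Y_t^{\uparrow}$, which is $Y_t$ semijoined with $Y_c^{\uparrow}$ for all children $c$ of $t$. The downward pass computes $Y^*_{\rm root}=Y^{\uparrow}_{\rm root}$ and $Y_t^*=Y_t^{\uparrow}\ltimes Y^*_{\mathrm{parent}(t)}$. Afterwards $Y_t^*=\pi_{\chi(t)}(Q)$.

▶ **Lemma 3.** *Given the tables $Y_t^*$, we can compute $Q$ in $O(\log n)$ rounds with $O(n\,\mathrm{OUT})$ communication.*

**Proof.** List the nodes along an Euler tour of the tree, and join the $O(n)$ listed tables by a balanced binary plan. Each intermediate result belongs to an interval of the tour, and hence to a connected subtree. Adjacent tables have the same projection on their shared attributes. So each intermediate tuple extends, one node at a time, to an output tuple. Every intermediate result therefore has at most OUT tuples, and Lemma 2 applies. ◀

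### 4.2 Heavy Paths as Layered Graphs

A *layered graph* is a directed graph whose vertices are divided into layers, with each edge going from one layer to the next. Its *size* $|G|$ is its number of vertices and edges. We write $\mathrm{Anc}(v)$ and $\mathrm{Desc}(v)$ for the vertices that reach $v$ and that $v$ reaches. Both include $v$. A *search* from a set $S$ computes $\mathrm{Desc}(S)=\bigcup_{v\in S}\mathrm{Desc}(v)$.

For each internal node of the GHD, call one child with a largest subtree *heavy* and the other children *light*. This divides the tree into heavy paths, and each root-to-leaf path meets $O(\log n)$ of them. Fix a heavy path $t_1,\dots,t_\ell$, listed from its leaf upward. Let $Y'_t$ be $Y_t$ semijoined with $Y_c^{\uparrow}$ for all light children $c$ of $t$.

**The Up Graph.** Its layers are $V_0=\{*\}$ and $V_i=K_{t_i}$ for $1\le i\le\ell$. Each $x\in Y'_{t_i}$ gives an edge to $x[\sigma(t_i)]\in V_i$. The tail of this edge is $*$ if $i=1$, and is $x[\sigma(t_{i-1})]$ otherwise. If the tail is not in $V_{i-1}$, the tuple is dropped.

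By induction on $i$, the vertices of $V_i$ reachable from $*$ form $\pi_{\sigma(t_i)}(Y^{\uparrow}_{t_i})$. Hence $Y^{\uparrow}_{t_i}$ consists of the tuples of $Y'_{t_i}$ whose tail is reachable.

**The Down Graph.** Build the same graph from the tables $Y^{\uparrow}_{t_i}$ and reverse its edges. Its sources are the tuples of $V_\ell$ that agree with a tuple of $Y^*_{\mathrm{parent}(t_\ell)}$. If $t_\ell$ is the root, the source is the empty tuple.

By downward induction on $i$, the table $Y^*_{t_i}$ consists of the tuples $x\in Y_{t_i}^{\uparrow}$ for which $x[\sigma(t_i)]$ is reachable.

In both graphs, after duplicate edges are removed, each layer has at most $\nu$ vertices and each pair of consecutive layers has at most $\mu$ edges, where

$$\nu=\mathrm{IN}^{iw},\qquad \mu=\mathrm{IN}^{\min(w,2iw)}\ge\nu .$$

Building the edges for a node, or reading off its table after a search, takes $O(1)$ rounds. The semijoins with different light children run in parallel and are then intersected. Over the whole tree, this work costs $O(n\,\mathrm{IN}^w)$. It remains to perform the searches.

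## 5 IYM

### 5.1 Indexes

Let $\Delta=\{c\,q^i: 1\le c<q,\ 0\le i<h\}$. Then $|\Delta|\le hq$, and each integer in $[0,q^h)$ is a sum of at most $h$ elements of $\Delta$.

Let $G$ have layers $V_0,\dots,V_\ell$, with $\ell\ge1$, obeying the bounds $\nu$ and $\mu$. An **index** of $G$ stores, for each $a\in V_0$, a tree $F_a\subseteq G$ rooted at $a$ with vertex set $\mathrm{Desc}(a)$. For each $v\in F_a$ it also stores:

- pointers to the tree ancestors of $v$ at distances in $\Delta$;
- the number $s_a(v)$ of vertices in the subtree of $v$;
- the list $\mathrm{jump}_a(v)$ of all $u$ in that subtree whose distance from $v$ is in $\Delta$ and which satisfy $s_a(u)\ge s_a(v)/q$.

Subtrees rooted at the same distance from $v$ are disjoint, so $|\mathrm{jump}_a(v)|\le hq^2$. The whole index has $O(\ell\nu^2q)$ records, since each entry of a list corresponds to a pointer.

The pointers determine the remaining data in $O(1)$ rounds with $O(\ell\nu^2q)$ communication. To see this, let $c_i(v)$ count the vertices in the subtree of $v$ at distance less than $q^i$ from $v$. Then $c_0(v)=1$. Moreover, $c_{i+1}(v)$ is $c_i(v)$ plus the sum of $c_i(u)$ over the $u$ in the subtree at distances $q^i,2q^i,\dots,(q-1)q^i$. So $h$ aggregations give $s_a=c_h$. One lookup per pointer then gives the lists.

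### 5.2 Searching and Merging

Fix an order on $V_0$. For $S\subseteq V_0$ and $v\in\mathrm{Desc}(S)$, let $\varphi_S(v)$ be the least element of $S$ that reaches $v$. We will use the following property.

> $(\ast)$ If $\varphi_S(v)=a$, then $\varphi_S(u)=a$ for every $u$ on the path from $a$ to $v$ in $F_a$.

Indeed, $a$ reaches $u$, and a smaller source that reached $u$ would also reach $v$.

▶ **Lemma 4.** *Given an index of $G$ and up to $\nu$ sets $S\subseteq V_0$, we can compute all the functions $\varphi_S$ in $O(1)$ rounds with $O(\ell\nu\mu q^2)$ communication.*

**Proof.** We treat the sets in parallel. Initially each $a\in S$ has label $a$, and the other vertices have no label. In one step, each vertex $v$ with label $a$ sends $a$ to its out-neighbors and to $\mathrm{jump}_a(v)$. Each vertex keeps the least label it has seen. The label of $v$ is always a source that reaches $v$, so the required list exists. Also, once $v$ has the label $\varphi_S(v)$, it keeps it.

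Let $\varphi_S(v)=a$, and consider the path from $a$ to $v$ in $F_a$. By $(\ast)$, any vertex on this path that receives $a$ keeps it. The value $\lfloor\log_q s_a(\cdot)\rfloor$ does not increase along the path, so it cuts the path into at most $h$ segments. Within a segment, each vertex lists all later vertices whose distance from it is in $\Delta$. The label $a$ therefore crosses a segment in at most $h$ steps, and enters the next segment in one more. After $h(h+1)$ steps, all labels are correct.

A step consists of joins and an aggregation, and produces $O(\ell(\mu+\nu q^2))$ messages per set. Together with reading the index, the cost for $\nu$ sets is $O(\ell\nu\mu q^2)$. ◀

▶ **Lemma 5.** *Let $G$ be the concatenation of $G_1$ and $G_2$, where the last layer of $G_1$ is the first layer of $G_2$. Given indexes of $G_1$ and $G_2$, we can build an index of $G$ in $O(1)$ rounds with $O(\ell\nu\mu q^2)$ communication.*

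**Proof.** For each vertex $s$ in the first layer of $G_1$, let $S$ be the set of vertices of $F_s$ in the shared layer. Apply Lemma 4 in $G_2$ to all these sets. Extend $F_s$ by attaching each $v\in\mathrm{Desc}(S)$ beyond the shared layer to its parent in $F_{\varphi_S(v)}$.

By $(\ast)$, the new tree path from $s$ to $v$ is the old path from $s$ to $\varphi_S(v)$, followed by the path from $\varphi_S(v)$ to $v$ in $F_{\varphi_S(v)}$. So each of the $O(\ell\nu^2q)$ new pointers is found by at most $2h$ pointer lookups in the old indexes. The sizes and lists are then computed as in Section 5.1. ◀

### 5.3 Scheduling the Merges

▶ **Theorem 6 (First Main Result).** *IYM computes $Q$ deterministically in $O(\log n)$ rounds with communication*

$$O\big(n(\mathrm{IN}^w+\mathrm{IN}^{iw+\min(w,2iw)+\delta}+\mathrm{OUT})\big)\le O\big(n(\mathrm{IN}^{w+iw+\delta}+\mathrm{OUT})\big).$$

**Proof.** We measure time in stages of $O(1)$ rounds, and logarithms are in base 2.

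*Upward pass.* Consider a heavy path $t_1,\dots,t_\ell$ whose top node has a subtree of $z$ nodes. Let $z_i$ be one plus the total size of the subtrees of the light children of $t_i$. Then $\sum_i z_i=z$. By the Gilbert–Moore construction [7], there is a binary tree with leaves $1,\dots,\ell$, in this order, in which leaf $i$ has depth at most $\log(z/z_i)+2$.

Once the paths of all light children of $t_i$ are finished, we spend one stage building the edges from $V_{i-1}$ to $V_i$ and their index. In this index each $F_a$ is a star. We merge indexes along the binary tree by Lemma 5, performing each merge as soon as its inputs are ready. One last stage applies Lemma 4 and produces all the tables $Y_{t_i}^{\uparrow}$.

We claim that the path finishes by stage $5\log z+4$. It finishes by stage $\max_i(\tau_i+\log(z/z_i)+4)$, where $\tau_i$ is the stage at which the last light child of $t_i$ finishes. If $t_i$ has no light child, then $\tau_i=0$ and the term is at most $\log z+4$. Otherwise, that child has a subtree of size $z'\le\min(z_i,z/2)$. By induction, the term is at most

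$$5\log z'+4+\log(z/z')+4=5\log z+8-4\log(z/z')\le5\log z+4 .$$

*Downward pass.* All the down graphs are now known. We index them in parallel by balanced merging, in $O(\log n)$ stages. We then search them from the root downward. Each search takes one stage by Lemma 4, and each root-to-leaf path meets $O(\log n)$ heavy paths.

*Communication.* Each node takes part in $O(\log n)$ merges, so merges and searches cost $O(n\nu\mu q^2\log n)$. With $\eta=\delta/3$ we have $q^2\log n=O(\mathrm{IN}^\delta)$. Section 4 accounts for the remaining costs. ◀

## 6 SYM

An index stores a tree for every possible source. SYM stores only the results of searches from sampled vertices, and uses them to reduce each later search to easier searches.

Call a layered graph **$A$-narrow** if each vertex has at most $A$ ancestors and at most $A$ descendants. This property passes to induced subgraphs and to the reverse graph. An $A$-narrow graph with $N$ vertices has size at most $AN$.

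A **block** is a subgraph induced by consecutive layers. We can search a block by searching its first half, following the edges between the halves, and then searching its second half. In this section, sources may lie in any layer. All graphs have at most $L$ layers, where $L\ge2$.

### 6.1 Very Narrow Graphs

▶ **Lemma 7.** *Let $H$ be $A$-narrow, and suppose that the subgraph induced by any $A$ or fewer vertices fits, with labels, on one machine. Then a search in $H$ takes, w.h.p., $O(\log L)$ rounds and $\tilde O(q^2|H|)$ communication.*

**Proof.** We solve a more general problem, which we call a *min-search*: given numerical labels, replace each label by the least label of an ancestor.

Let $X$ be a block, with ancestors taken inside $X$. Rank its vertices randomly, using labels of $O(\log\mathrm{IN})$ bits that are distinct w.h.p. Group the vertices by their least-ranked ancestor. Each group consists of descendants of one vertex, so it has at most $A$ vertices. A *cover* of $X$ consists of $\Theta(q\log\mathrm{IN})$ independent partitions of this kind.

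Suppose that $u$ reaches $v$ and $|\mathrm{Anc}(v)|\le q|\mathrm{Anc}(u)|$. With probability at least $1/q$, the least-ranked ancestor of $v$ is an ancestor of $u$. In that case, all paths from $u$ to $v$ lie in one group. So w.h.p. every such pair has this property in some partition of the cover.

Given such a cover, we perform a min-search by repeating the following $h$ times.

1. Send each group of each partition, with its induced edges, to a machine, and propagate labels within the group.
2. Give each vertex the least label that it obtained.
3. Propagate labels once along every edge.

The value $\lfloor\log_q|\mathrm{Anc}(\cdot)|\rfloor$ cuts any path into at most $h$ segments, and each segment lies in a group. So the procedure is correct. It takes $O(1)$ rounds and $\tilde O(q|X|)$ communication.

It remains to build a cover of $H$. Halve the layers recursively, and process the resulting blocks bottom-up. A min-search in a single layer is trivial. A cover of a larger block needs $\tilde O(q)$ parallel min-searches, which we perform using the covers of its halves. There are $O(\log L)$ levels, each costing $\tilde O(q^2|H|)$. ◀

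### 6.2 Sketches

Let $X$ be an $A$-narrow layered graph. Fix $B$ with $1\le B\le A$, and put $k=A/B$. Let $p=\min\{1,c\ln(\mathrm{IN})/B\}$, for a large constant $c$. A *sample* $\Pi$ contains each vertex independently with probability $p$.

A **sketch** of $X$ consists of $2h+1$ independent samples, together with the lists $\mathrm{Anc}(v)\cap\Pi$ and $\mathrm{Desc}(v)\cap\Pi$ for each vertex $v$ and each sample $\Pi$. It also serves as a sketch of the reverse of $X$. W.h.p., every list has length at most some $\kappa=O(k\log\mathrm{IN})$, with $\kappa\ge2$.

For a vertex set $Z$ independent of $\Pi$ and any $\theta\ge B$, Chernoff bounds give the following w.h.p.:

- if $|Z|\ge B$, then $Z\cap\Pi\ne\emptyset$;
- if $|Z|\le\theta$, then $|Z\cap\Pi|\le2p\theta$;
- if $|Z|\ge4\theta$, then $|Z\cap\Pi|>2p\theta$.

In the next lemma, the algorithm knows $U$ but does not know $W$. Ancestors and descendants refer to $X$.

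▶ **Lemma 8 (Peeling).** *Let $W\subseteq U\subseteq V(X)$ and $\beta\ge B$. Suppose that every descendant in $U$ of a vertex of $W$ belongs to $W$, and that each vertex of $W$ has at most $\beta$ ancestors in $W$. Given the lists of $h$ samples that are independent of $U$, we can compute, in $O(1)$ rounds with $\tilde O(k|X|)$ communication, disjoint sets $P_0,\dots,P_{h-1}\subseteq U$ such that w.h.p.:*

1. *each vertex of $P_i$ has at most $4q\beta$ descendants in $P_i$;*
2. *the sets $P_i$ cover $W$;*
3. *if $u\in P_i$ reaches $v\in P_j$, then $i\ge j$.*

**Proof.** Call the samples $\Pi_0,\dots,\Pi_{h-1}$. Put $U_0=U$ and

$$U_{i+1}=\{v\in U_i: |\mathrm{Desc}(v)\cap U_i\cap\Pi_i|>2pq\beta\},\qquad P_i=U_i\setminus U_{i+1}.$$

Each step takes one lookup per list entry and one aggregation. The set $U_i$ is independent of $\Pi_i$. So w.h.p. each vertex of $P_i$ has fewer than $4q\beta$ descendants in $U_i$, which proves (1). Likewise, w.h.p. each vertex of $U_{i+1}$ has more than $q\beta$ descendants in $U_i$.

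For a vertex of $W$, these descendants lie in $W\cap U_i$. Counting the pairs $(u,v)$ in $W\cap U_i$ such that $u$ reaches $v$, we get

$$q\beta\,|W\cap U_{i+1}|\le\beta\,|W\cap U_i| .$$

Since $|W|<q^h$, the set $W\cap U_h$ is empty. This proves (2).

Finally, an ancestor of $v$ has all the descendants of $v$. By induction on $i$, each $U_i$ therefore contains every ancestor in $U$ of each of its vertices. This proves (3). ◀

Below, a *call* is a search in a $16q^2B$-narrow induced subgraph of $X$ or of its reverse.

▶ **Lemma 9.** *Given a sketch of $X$ and a set $S$ independent of it, a search from $S$ reduces w.h.p. to at most $h^2$ successive calls on vertex-disjoint subgraphs. The reduction takes $O(1)$ rounds and $\tilde O(k|X|)$ communication.*

**Proof.** Let $Z=\mathrm{Desc}(S)$, and let $\Pi$ be the first sample. The descendant lists of the vertices of $S$ give $Z\cap\Pi$. The ancestor lists then give $Z_0=\mathrm{Desc}(Z\cap\Pi)\subseteq Z$. Put $U=V(X)\setminus Z_0$. It remains to find $W=Z\cap U$.

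For $v\in W$, the set $\mathrm{Anc}(v)\cap Z$ misses $\Pi$, so w.h.p. it has fewer than $B$ vertices. Also, $Z$ is closed under taking descendants. Hence Lemma 8 applies with $\beta=B$ and the next $h$ samples. It gives sets $P_i$ that cover $W$, in which each vertex has at most $4qB$ descendants.

Apply Lemma 8 again to each $P_i$, now in the reverse graph and with the last $h$ samples. Here both sets in the lemma equal $P_i$, and $\beta=4qB$. This partitions $P_i$ into sets $P_{i,0},\dots,P_{i,h-1}$, in which each vertex has at most $16q^2B$ ancestors. So each $P_{i,j}$ induces a $16q^2B$-narrow graph. Order these pieces by decreasing $i$, and then by increasing $j$. By part (3) of Lemma 8, no edge goes from a later piece to an earlier one.

Search the pieces in this order. The sources in a piece are its vertices that belong to $S$ or have an in-neighbor found in an earlier piece. Every vertex found belongs to $Z$. Conversely, a path from $S$ to a vertex of $W$ avoids $Z_0$, because $Z_0$ is closed under taking descendants. The path therefore lies in $W$ and visits the pieces in order, so its endpoint is found. We return $Z_0$ together with the vertices found. ◀

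▶ **Lemma 10.** *Suppose that a call takes at most $\tau\ge1$ rounds. Then w.h.p. a sketch of $X$ can be built in $O(\tau\log L)$ rounds. Each vertex takes part in $\tilde O(k)$ calls, and the communication outside the calls is $\tilde O(k^2|X|)$.*

**Proof.** We first show that $\tilde O(k)$ parallel searches determine a sketch. Give the vertices distinct identifiers of $O(\log\mathrm{IN})$ bits. For a sample $\Pi$, draw $\Theta(\kappa\log\mathrm{IN})$ subsets $\Pi'\subseteq\Pi$, each keeping every element independently with probability $1/\kappa$. For each $\Pi'$, each bit position and each bit value, search from the elements of $\Pi'$ whose identifiers have that value in that position.

A vertex $v$ has exactly one ancestor in $\Pi'$ if and only if, for every position, exactly one of the two searches reaches $v$. In that case the outcomes spell out the ancestor's identifier. A given element of $\mathrm{Anc}(v)\cap\Pi$ is the only ancestor of $v$ in $\Pi'$ with probability at least $1/(e\kappa)$. So w.h.p. we recover all the ancestor lists. Searches in the reverse graph give the descendant lists.

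Now halve the layers of $X$ recursively, and sketch the blocks bottom-up with fresh randomness. A single layer has trivial lists. For a larger block, we perform each of the $\tilde O(k)$ searches by applying Lemma 9 to its two halves in turn.

The true source sets passed to the halves depend only on the graph and on the random choices for the larger block. They are therefore independent of the sketches of the halves, as Lemma 9 requires.

Each of the $O(\log L)$ levels takes $O(\tau)$ rounds, puts each vertex in $\tilde O(k)$ calls, and costs $\tilde O(k^2|X|)$ outside the calls. ◀

### 6.3 The Recursion

Building a sketch multiplies the communication by about $k$. Using a sketch multiplies it by nothing, since the calls of Lemma 9 are disjoint. The next theorem balances the two.

▶ **Theorem 11.** *Fix constants $\alpha\in[0,1]$ and $\delta>0$. Let $G$ be a layered graph with $L$ layers, $N$ vertices and size $m$, where $L,m\le\mathrm{IN}^{O(1)}$. W.h.p., a search in $G$ takes $L^{1-\alpha}\log^{O(1)}L$ rounds and communication*

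$$O\Big(\mathrm{IN}^\delta\cdot\min\big\{mN^\alpha,\ \ N^2,\ \ m\max(1,m/M)^\alpha\big\}\Big).$$

**Proof.** Let $J$ be a constant integer with $m^{3/J}\le\mathrm{IN}^{\delta/3}$. Choose $\eta$ so small that $(16q^2)^{J+3}=O(\mathrm{IN}^{\delta/3})$ and $q^4=o(M)$. Let $A_0\ge16q^2$ be a number such that any $A_0$ vertices of $G$, with their induced edges, fit on a machine. Put

$$g=\max(1,N/A_0)^{1/J},\qquad A_j=A_0g^j,\qquad k=16q^2g,\qquad b=\lceil L^{1/J}\rceil .$$

Then $G$ is $A_J$-narrow. For $j\ge1$, we sketch $A_j$-narrow graphs with $B=A_j/k\ge1$. The calls in Lemmas 9 and 10 are then on $A_{j-1}$-narrow graphs.

For $0\le a\le j\le J$, the procedure $\mathrm{Search}(j,a)$ takes an $A_j$-narrow induced subgraph $H$ of $G$ or of its reverse. If $a<j$, we require that $H$ spans at most $b^j$ layers. There are four cases.

1. If $j=0$, use Lemma 7.
2. If $a=0<j$, process the layers one at a time. This takes $O(b^j)$ rounds and $O(|H|)$ communication.
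3. If $0<a<j$, cut $H$ into at most $b$ blocks of at most $b^{j-1}$ layers each. Sketch all blocks in parallel by Lemma 10, using $\mathrm{Search}(j-1,a-1)$ for the calls. Then search the blocks in order by Lemma 9, using $\mathrm{Search}(j-1,a)$. The sources in a block are its original sources and the out-neighbors of the vertices found in the previous block.
4. If $a=j>0$, sketch $H$ by Lemma 10 and then apply Lemma 9, using $\mathrm{Search}(j-1,j-1)$ for all calls.

Every call meets its requirement on the number of layers. We run $\mathrm{Search}(J,a_0)$ on $G$, where $a_0=\lceil\alpha J\rceil$.

*Correctness.* Each call uses fresh randomness. Consider the ideal execution in which every search returns the right answer. In it, the source sets given to a sketch are independent of that sketch. The bounds below show that there are $\mathrm{IN}^{O(1)}$ events to control. By a union bound, w.h.p. all of them hold, and then the real execution coincides with the ideal one.

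*Rounds.* Let $\tau(j,a)$ bound the rounds of $\mathrm{Search}(j,a)$. Cases 3 and 4 give, respectively,

$$\tau(j,a)=O\big(\tau(j-1,a-1)\log L+b\,\tau(j-1,a)\big),\qquad \tau(j,j)=O\big(\tau(j-1,j-1)\log L\big).$$

With cases 1 and 2, induction gives $\tau(j,a)=O(b^{j-a}\log^{j+1}L)$. Since $b\le2L^{1/J}$, we have $\tau(J,a_0)=O(L^{1-\alpha}\log^{J+1}L)$.

*Communication.* Outside its recursive calls, a call on $H$ costs $\tilde O(k^2|H|)$. It passes each vertex to $\tilde O(k)$ calls in which $a$ decreases by one, and to at most one call in which $a$ is unchanged. Each vertex, and hence each edge, therefore occurs in $\tilde O(k^{\min(a_0,J-j)})$ calls with first parameter $j$.

Since $a_0\le\min(J,\alpha J+1)$, the total cost is at most

$$\tilde O(k^{a_0+2}m)\le\tilde O\big((16q^2)^{J+2}g^3\cdot m\max(1,N/A_0)^\alpha\big).\tag{1}$$

A call with first parameter $j$ is on a graph whose size is at most $A_j$ times its number of vertices. So the total cost is also at most

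$$\sum_{j=0}^J\tilde O\big(k^{J-j+2}A_jN\big)\le\tilde O\big((16q^2)^{J+2}g^2\cdot N\max(A_0,N)\big).\tag{2}$$

Take $A_0=16q^2$. This is allowed because $A_0^2=o(M)$. Then (1) and (2) give the first two bounds of the theorem.

For the third bound, first replace the out-edges of each vertex by a tree of depth exactly $h$ and out-degree at most $q$, whose leaves are the original out-neighbors. Numbering the out-edges by Lemma 2 does this in $O(1)$ rounds. Reachability between original vertices is unchanged. The new graph has $O(L)$ layers and size $O(m)$, and any $A$ of its vertices induce at most $qA$ edges. We may therefore take $A_0=\Theta(M/q)$, and (1) gives the third bound. ◀

▶ **Theorem 12 (Second Main Result).** *For all constants $\alpha\in[0,1]$ and $\delta>0$, SYM computes $Q$ w.h.p. in $n^{1-\alpha}\log^{O(1)}n$ rounds with communication*

$$O\Big(n^{1+\alpha}\,\mathrm{IN}^{w+\delta}\min\{\mathrm{IN}^{iw},\mathrm{IN}^w/M\}^\alpha+n\,\mathrm{OUT}\Big).$$

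*For $\alpha=1$, it also achieves communication $O(n^2\,\mathrm{IN}^{\max(w,2iw)+\delta}+n\,\mathrm{OUT})$.*

**Proof.** Group the heavy paths by the number of light edges between them and the root. There are $O(\log n)$ groups. The upward pass handles them in decreasing order of this number, and the downward pass in increasing order.

For each group, we apply Theorem 11, with $\delta/2$ in place of $\delta$, to the disjoint union of its up graphs or of its down graphs. This union has

$$L=O(n),\qquad N=O(n\,\mathrm{IN}^{iw}),\qquad m=O(n\,\mathrm{IN}^w).$$

The first and third bounds of Theorem 11 give the first claim, since $\mathrm{IN}^w\ge M$. The second bound, with $\alpha=1$, gives the second claim. The factor $O(\log n)$ for the groups is absorbed by $\log^{O(1)}n$ in the rounds and by $\mathrm{IN}^{\delta/2}$ in the communication. Section 4 accounts for the remaining costs. ◀

▶ **Corollary 13.** *For every constant $\delta\in(0,1]$, we can compute $Q$ w.h.p. in $O(n^{1-\delta/(5iw)})$ rounds with $O(n(\mathrm{IN}^{w+\delta}+\mathrm{OUT}))$ communication.*

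**Proof.** Apply Theorem 12 with $\delta/2$ in place of $\delta$ and with $\alpha=\delta/(2iw+2)$. Since $n\le\mathrm{IN}$, we have $n^\alpha\,\mathrm{IN}^{\alpha\cdot iw}\le\mathrm{IN}^{\delta/2}$. Since $\alpha>\delta/(5iw)$, the polylogarithmic factor in the rounds is absorbed. ◀

## 7 Conclusions and Future Work

The exponent $3iw$ of Log-GTA is not needed for evaluating joins in few rounds. Under the assumptions of Section 3.3, and up to an arbitrarily small loss in the exponent, $w+iw$ suffices for $O(\log n)$ rounds, $\max(w,2iw)$ suffices for polylogarithmically many rounds, and $w$ suffices for $n^{1-\Omega(1)}$ rounds.

We have not proved lower bounds, and two questions remain open. Can the exponent $\max(w,2iw)+\delta$ be reached in $O(\log n)$ rounds? Can the exponent $w+\delta$ be reached in $n^{o(1)}$ rounds, even for chain queries?
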